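\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cT}{\mathcal T}

\title{A New Approach to Pointwise POD Error Bounds\\ Using Balanced Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locke and Singler [arXiv:2106.10224] proved pointwise in time error bounds for the proper orthogonal decomposition (POD) of one snapshot and all difference quotients (DQs). We show that their projection error bounds hold for standard POD without DQs, for arbitrary snapshots, if the weights are chosen from the data and the POD eigenvalues are replaced by explicit functions of them. With weights chosen for $r$ modes, the resulting tail is within an absolute constant of the smallest tail at $\lceil r/2\rceil$ modes of any method that has such bounds in all norms. If the Kolmogorov widths of the snapshots are comparable to a log-convex sequence, the pointwise projection error is comparable to the width of the same dimension $r$. For the backward Euler reduced order model of the heat equation we obtain, without DQs, a pointwise $L^2$ bound with constant $1$ and, for the $L^2$ POD basis, a pointwise $H^1_0$ bound with constant $4$. The corresponding $H^1_0$ bound for the $H^1_0$ POD basis uses DQs of order one half. We also give examples in which the DQ approaches fail for every fixed number of modes.
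\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a small basis from computed solutions of a partial differential equation. A Galerkin projection onto this basis gives a reduced order model (ROM). By construction, POD controls a weighted average of the projection errors of the snapshots. Controlling the error at every time step is harder, and difference quotients (DQs) have been the main tool for doing so.

DQs entered POD analysis in the work of Kunisch and Volkwein \cite{KV}. Chapelle, Gariah, and Sainte-Marie \cite{CGS} obtained error bounds without them, while Iliescu and Wang \cite{IW} gave evidence that they are needed for optimal pointwise rates. Koc et al.\ \cite{Koc} then proved that the eigenvalue tail bounds the pointwise projection error when DQs are included, and that this fails for equally weighted snapshots without DQs. Locke and Singler \cite{LS} removed the redundancy from the data set by keeping only the first snapshot and the DQs. Continuous in time bounds were proved in \cite{GJN}. For equal weights without DQs, Garc\'ia-Archilla and Novo \cite{GN} bounded the squared pointwise error in terms of the power $1-1/(2m)$ of the tail, assuming $m$ square integrable time derivatives.

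These pointwise results pay for time derivatives of the data, either in the eigenvalues or in the constants. Rough or oscillating data can make them large even when all snapshots lie close to a small subspace. This leads to the following question: \textit{Can pointwise bounds be obtained from the snapshots alone, with right-hand sides close to the best that any choice of POD data allows?}

We answer it by letting the POD weights depend on the data. Let $d_n$ be the Kolmogorov $n$-width of the snapshots, i.e., the smallest pointwise error of any $n$-dimensional subspace. The main results are as follows.
\begin{itemize}
\item For any snapshots and any $r$ below their rank, there are weights for which standard POD satisfies all three pointwise projection bounds of \cite{LS}, with constant one and with explicit numbers $\mu_i$ in place of the eigenvalues. For all $n\le r$, the tail $\sum_{i>r}\mu_i$ is at most $3(r+1)/(r+1-n)$ times the smallest tail at level $n$ of any method with such bounds in all norms. The squared error in the POD norm is at most the same multiple of $d_n^2$ (Theorem \ref{thm:main}).
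\item If $d_0,\dots,d_r$ are comparable to a log-convex sequence, that error is comparable to $d_r$ itself (Corollary \ref{cor:same}). This covers algebraic, root-exponential, and exponential decay.
\item One set of weights gives $\mu_i\le4(\log_24i)^2d_{\lfloor i/4\rfloor}^2$ for all $i$, and a single logarithm is impossible (Theorem \ref{thm:all}). Allowing linear combinations of snapshots, we obtain a nonredundant data set with a bound of this order that also matches the DQ eigenvalue bound at every index, up to $1+\varepsilon$ (Corollary \ref{cor:hybrid}).
\item For the backward Euler ROM of the heat equation, three of the four pointwise bounds of \cite{LS} have counterparts without DQs. The fourth, for the $H^1_0$ error with the $H^1_0$ basis, has a counterpart using DQs of order one half (Section \ref{sec:rom}).
\end{itemize}
This does not conflict with the counterexamples in \cite{Koc}, where the weights are equal.

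The tools have a history outside POD. Weighted eigenvalue tails were used as lower bounds for widths by Ismagilov \cite{Ism}. The link between optimal weights and enclosing ellipsoids underlies the theorem of Kiefer and Wolfowitz \cite{KW}, and our fixed point map is modeled on the multiplicative design algorithm of \cite{STT}. Nikolov \cite{Nik} treats large and small eigenvalues differently in such a design problem, and square roots of eigenvalues occur in the ellipsoid duality of \cite{NT}. Worst case subspaces are approximated by convex relaxation in \cite{VVYZ,TSSMV}, and by spans of selected snapshots in \cite{Binev,NU}. In particular, Neumayer and Ullrich \cite{NU} prove a sharp oversampling bound for snapshots of maximal volume, and the factor $(r+1)/(r+1-n)$ is familiar from column selection \cite{GS}. Thus we do not claim that approaching a width by oversampling is new. Our contributions are the bounds in all norms with nearly minimal tail for standard weighted POD, the estimate without oversampling, and the ROM bounds that follow.

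Section \ref{sec:pod} recalls the existing approaches. Section \ref{sec:new} constructs the weights and proves the projection error bounds. The ROM is analyzed in Section \ref{sec:rom}, and Section \ref{sec:ex} compares the approaches on two examples.

\section{Proper Orthogonal Decomposition}\label{sec:pod}

All Hilbert spaces are real, and $X$ denotes the POD space. The snapshots $U=\{u^j\}_{j=1}^N\subset X$ belong to the times $t_j=(j-1)\Delta t$, where $\Delta t=T/(N-1)$.

\subsection{Standard POD}

Let $W=\{w^j\}_{j=1}^M\subset X$ be a data set with $s=\dim\spn W\ge1$. For weights $\gamma_j>0$ define
\[
\Sigma x=\Sigma_\gamma x=\sum_{j=1}^M\gamma_j(x,w^j)_X\,w^j .
\]
This operator is positive definite on $\spn W$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_s>0$ and orthonormal eigenvectors $\varphi_1,\dots,\varphi_s$ are the POD eigenvalues and modes. Let $\Pi_r^X$ be the orthogonal projection onto $X_r=\spn\{\varphi_i\}_{i\le r}$. The classical optimality property of POD is
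\begin{equation}\label{eq:pod}
\min_{\dim Z\le n}\sum_{j=1}^M\gamma_j\operatorname{dist}_X(w^j,Z)^2=\sum_{i>n}\lambda_i .
\end{equation}
Its pointwise counterpart is the Kolmogorov width
\[
d_n=d_n(W)=\inf_{\dim Z\le n}\ \max_j\operatorname{dist}_X(w^j,Z).
\]
We call the weights \emph{normalized} if $\sum_j\gamma_j=1$. For such weights, \eqref{eq:pod} gives
\begin{equation}\label{eq:ism}
\sum_{i>n}\lambda_i\le d_n^2 .
\end{equation}
In particular $d_n>0$ for $n<s$.

\subsection{POD with Difference Quotients}

Let $\partial u^j=(u^{j+1}-u^j)/\Delta t$. The standard DQ approach uses all $u^j$ and all $\partial u^j$, each with weight $\Delta t$. The approach of \cite{LS}, which we call DQ1, uses $u^1$ with weight $1$ and all $\partial u^j$ with weight $\Delta t$. Its main projection result is the following.

\begin{theorem}[Locke and Singler \cite{LS}]\label{thm:LS}
Let $Y\supset U$ be a Hilbert space, let $\pi_r:Y\to Y$ be a bounded linear projection onto the span of the first $r$ DQ1 modes, and let $C=2\max\{T,1\}$. Then for all $j$,
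\begin{gather*}
\|u^j-\Pi_r^Xu^j\|_X^2\le C\sum_{i>r}\lambda_i^{DQ1},\qquad
\|u^j-\Pi_r^Xu^j\|_Y^2\le C\sum_{i>r}\lambda_i^{DQ1}\|\varphi_i\|_Y^2,\\
\|u^j-\pi_ru^j\|_Y^2\le C\sum_{i>r}\lambda_i^{DQ1}\|\varphi_i-\pi_r\varphi_i\|_Y^2 .
\end{gather*}
\end{theorem}

Our main data set is $W=U$. For one ROM bound we also use the set with DQs of order one half,
\[
U_{1/2}=U\cup\Big\{\frac{u^k-u^j}{\sqrt{t_k-t_j}}:\ 1\le j<k\le N\Big\}.
\]

\section{A New Approach to POD with Balanced Weights}\label{sec:new}

We first isolate the property behind Theorem \ref{thm:LS}: the data lie in an ellipsoid whose axes are the modes.

\begin{definition}
An \emph{envelope} of $W$ is an orthonormal system $\varphi_1,\dots,\varphi_{s'}$ in $X$ whose span contains $W$, together with numbers $\mu_1\ge\dots\ge\mu_{s'}>0$ such that
\[
\sum_i\frac{(w,\varphi_i)_X^2}{\mu_i}\le1\qquad\text{for all }w\in W.
\]
The \emph{optimal tail} $\cT_n=\cT_n(W)$ is the infimum of $\sum_{i>n}\mu_i$ over all envelopes of $W$.
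\end{definition}

We use the notation $X_r$ and $\Pi_r^X$ for envelopes as well.

\begin{lemma}\label{lem:env}
Let $(\varphi_i,\mu_i)$ be an envelope of $W$, and let $L$ be a linear map from $\spn\{\varphi_i\}$ into a Hilbert space. Then
\begin{equation}\label{eq:L}
\max_{w\in W}\|Lw\|^2\le\sum_i\mu_i\|L\varphi_i\|^2 .
\end{equation}
If $0\le r<s'$, $Y$ is a Hilbert space containing the $\varphi_i$, and $\pi_r:Y\to Y$ is a linear projection onto $X_r$, then
\begin{align}
d_r^2\le\max_{w\in W}\|w-\Pi_r^Xw\|_X^2&\le\mu_{r+1},\label{eq:P1}\\
\max_{w\in W}\|w-\Pi_r^Xw\|_Y^2&\le\sum_{i>r}\mu_i\|\varphi_i\|_Y^2,\label{eq:P2}\\
\max_{w\in W}\|w-\pi_rw\|_Y^2&\le\sum_{i>r}\mu_i\|\varphi_i-\pi_r\varphi_i\|_Y^2.\label{eq:P3}
\end{align}
Conversely, let a finite orthonormal system have $W$ in its span, and let $\mu_i>0$ be nonincreasing. If \eqref{eq:P2} holds with $r=0$ for every Hilbert norm on that span, then $(\varphi_i,\mu_i)$ is an envelope.
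\end{lemma}

\begin{proof}
We have $\|Lw\|\le\sum_i\mu_i^{-1/2}|(w,\varphi_i)_X|\cdot\mu_i^{1/2}\|L\varphi_i\|$, so the Cauchy--Schwarz inequality gives \eqref{eq:L}. Taking $L=I-\Pi_r^X$ and $L=I-\pi_r$ gives \eqref{eq:P2} and \eqref{eq:P3}. Since $\mu_i\le\mu_{r+1}$ for $i>r$, we get \eqref{eq:P1}.

For the converse, fix $w\in W$, put $z=\sum_i\mu_i^{-1}(w,\varphi_i)_X\varphi_i$, and use the norm $\|x\|_Y^2=(x,z)_X^2+\epsilon\|x\|_X^2$. Letting $\epsilon\to0$ yields $(w,z)_X^2\le(w,z)_X$, so $(w,z)_X\le1$.
\end{proof}

Thus $\cT_n$ is a lower bound for the product ``constant times tail'' of every method that has the bounds of Theorem \ref{thm:LS} in all norms and for all $r\ge0$, whatever data and weights it uses. The next lemma places DQ1 in this class.

\begin{lemma}\label{lem:dq}
The DQ1 modes with $\mu_i=(1+T)\lambda_i^{DQ1}$ form an envelope of $U_{1/2}$. Hence, for $W=U$ or $W=U_{1/2}$,
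\begin{equation}\label{eq:compare}
d_n(W)^2\le\cT_n(W)\le(1+T)\sum_{i>n}\lambda_i^{DQ1}.
\end{equation}
\end{lemma}

\begin{proof}
By telescoping, each $w\in U_{1/2}$ has the form $f_0u^1+\sum_j\Delta t f_j\partial u^j$, where $f_0^2+\sum_j\Delta tf_j^2$ equals $1+t_k$ for $w=u^k$ and equals $1$ for a half order DQ. With $\Sigma$ the DQ1 operator, this gives $(w,z)_X^2\le(1+T)(\Sigma z,z)_X$. Taking $z=\Sigma^{-1}w\in\spn U$ gives $(\Sigma^{-1}w,w)_X\le1+T$. The first inequality in \eqref{eq:compare} follows from \eqref{eq:P1}.
\end{proof}

We also need an analogue of \eqref{eq:ism} for the optimal tail.

\begin{lemma}\label{lem:lower}
Let $\lambda_i$ be the POD eigenvalues of $W$ for normalized weights. Every envelope $(\chi_i,a_i)$ of $W$ satisfies $\sum_{i\le s}\lambda_i/a_i\le1$. Consequently,
\begin{equation}\label{eq:lower}
\Big(\sum_{i>n}\sqrt{\lambda_i}\Big)^2\le\cT_n .
\end{equation}
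\end{lemma}

\begin{proof}
Put $y_i=(\Sigma\chi_i,\chi_i)_X$. Averaging the envelope inequality gives $\sum_iy_i/a_i\le1$, and \eqref{eq:pod} gives $\sum_{i>k}y_i\ge\sum_{i>k}\lambda_i$ for all $k\ge0$. With $1/a_0:=0$, summation by parts yields
\[
1\ge\sum_{k=0}^{s'-1}\Big(\frac1{a_{k+1}}-\frac1{a_k}\Big)\sum_{i>k}y_i\ge\sum_{i\le s}\frac{\lambda_i}{a_i}.
\]
The Cauchy--Schwarz inequality now gives $(\sum_{i>n}\sqrt{\lambda_i})^2\le\sum_{i>n}a_i$.
\end{proof}

\subsection{The Weights}

The following lemma produces weights whose POD modes are the axes of an envelope. We call them \emph{balanced weights}.

\begin{lemma}\label{lem:bal}
Let $0<\delta<1$. For $\ell$ in a nonempty finite index set, let $b_\ell:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, let $0\le r_\ell<s$ be integers, and let $\omega_\ell>0$ satisfy $\sum_\ell\omega_\ell\le1$. In terms of the POD eigenvalues, define
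\begin{equation}\label{eq:mu}
D_\ell=\sum_{i=1}^s\lambda_i\,b_\ell\Big(\frac{\lambda_i}{\lambda_{r_\ell+1}}\Big),\qquad
\frac1{\mu_i}=(1-\delta)\sum_\ell\frac{\omega_\ell}{D_\ell}\,b_\ell\Big(\frac{\lambda_i}{\lambda_{r_\ell+1}}\Big).
\end{equation}
There are normalized weights $\gamma_j\ge\delta/M$ for which $(\varphi_i,\mu_i)_{i\le s}$ is an envelope of $W$. This holds for every choice of modes within multiple eigenspaces.
\end{lemma}

\begin{proof}
Scaling the $\omega_\ell$ up decreases the $\mu_i$, so we may assume $\sum_\ell\omega_\ell=1$. The $\mu_i$ are nonincreasing because each $b_\ell$ is. On the compact convex set $\Gamma=\{\gamma:\gamma_j\ge\delta/M,\ \sum_j\gamma_j=1\}$ define
\[
h_j(\gamma)=\sum_i\frac{(w^j,\varphi_i)_X^2}{\mu_i}
=(1-\delta)\sum_\ell\frac{\omega_\ell}{D_\ell}\Big(b_\ell\big(\Sigma_\gamma/\lambda_{r_\ell+1}\big)w^j,w^j\Big)_X .
\]
The operators $\Sigma_\gamma$, $\gamma\in\Gamma$, are uniformly positive definite on $\spn W$. The second expression therefore shows that $h_j$ is continuous and independent of the choice of modes. Moreover,
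\[
\sum_j\gamma_jh_j(\gamma)=\sum_i\frac{\lambda_i}{\mu_i}=1-\delta .
\]
Hence $\gamma\mapsto(\delta/M+\gamma_jh_j(\gamma))_j$ maps $\Gamma$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $h_j(\gamma)=1-\delta/(M\gamma_j)<1$ for all $j$.
\end{proof}

\subsection{Pointwise Error Bounds}

For $0\le n\le r$ write $\beta_{r,n}=(r+1)/(r+1-n)$. Note that $\beta_{r,n}\le2$ when $n\le\lceil r/2\rceil$.

\begin{theorem}\label{thm:main}
Let $W\subset X$ be any finite data set of rank $s$, let $0\le r<s$, and let $c>1$. For each of {\rm(A)} and {\rm(B)} there are normalized weights, depending on $W$, $r$, and $c$, with the following properties. The standard POD modes and numbers $\mu_i$ of the form \eqref{eq:mu} are an envelope of $W$, so \eqref{eq:P1}--\eqref{eq:P3} hold, and for all $0\le n\le r$:
\begin{itemize}
\item[\rm(A)] the tail satisfies
\begin{equation}\label{eq:A}
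\sum_{i>r}\mu_i\le c\,\beta_{r,n}\sqrt{\cT_n\cT_r}\le c\,\beta_{r,n}\cT_n;
\end{equation}
\item[\rm(B)] the number $\mu_{r+1}$ satisfies
\begin{gather}
\mu_{r+1}\le c\Big(\sum_{i>r}\lambda_i+\sum_{i\le r}\frac{\lambda_{r+1}^2}{\lambda_i}\Big)
\le c\,\beta_{r,n}\sum_{i>n}\lambda_i\le c\,\beta_{r,n}d_n^2,\label{eq:B1}\\
\sqrt{\mu_{r+1}}\le c\,d_n\Big(1+\frac1{r+1-n}\sum_{i=0}^{n-1}\frac{d_n}{d_i}\Big).\label{eq:B2}
\end{gather}
\end{itemize}
If $c>2$, one choice of weights and numbers $\mu_i$ gives both {\rm(A)} and {\rm(B)}.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:bal} with $r_\ell=r$ and the functions
\[
b_A(x)=\min\{x^{-1/2},x^{-1}\},\qquad b_B(x)=\min\{1,x^{-2}\}.
\]
For one statement, use the corresponding function with $\omega=1$ and $1-\delta=1/c$. For both, use both functions with $\omega_A=\omega_B=1/2$ and $1-\delta=2/c$. Put $\rho=\lambda_{r+1}$ and $m=r+1-n$. For each function $b$ used, with its number $D$, \eqref{eq:mu} gives
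\begin{equation}\label{eq:single}
\mu_i\le\frac{cD}{b(\lambda_i/\rho)}\qquad(1\le i\le s).
\end{equation}

For (A), let $Q_n=\sum_{i>n}\sqrt{\lambda_i}$. Then $m\sqrt\rho\le Q_n$, so
\[
D_A=\sqrt\rho\sum_i\min\{\sqrt{\lambda_i},\sqrt\rho\}\le\sqrt\rho\,(n\sqrt\rho+Q_n)\le\beta_{r,n}\sqrt\rho\,Q_n .
\]
For $i>r$, \eqref{eq:single} reads $\mu_i\le cD_A\sqrt{\lambda_i/\rho}$. Thus $\sum_{i>r}\mu_i\le c\beta_{r,n}Q_nQ_r$, and \eqref{eq:lower} gives \eqref{eq:A}.

For (B), we have $\mu_{r+1}\le cD_B$, and $D_B$ is the expression in parentheses in \eqref{eq:B1}. Let $S_n=\sum_{i>n}\lambda_i$. Since $\rho^2/\lambda_i\le\lambda_i$ for $i\le r$ and $m\rho\le S_n$,
\begin{equation}\label{eq:DB}
D_B\le S_n+\rho\sum_{i\le n}\frac\rho{\lambda_i}\le S_n\Big(1+\frac1m\sum_{i\le n}\frac\rho{\lambda_i}\Big)\le\beta_{r,n}S_n .
\end{equation}
Together with \eqref{eq:ism}, this proves \eqref{eq:B1}.

To prove \eqref{eq:B2}, we use the fact that an envelope must have long leading axes. Put $y=\sqrt{cD_B}$. For $i\le r$, \eqref{eq:P1} and \eqref{eq:single} give $d_{i-1}^2\le\mu_i\le y^2\lambda_i^2/\rho^2$, that is, $\rho/\lambda_i\le y/d_{i-1}$. Inserting this in the second bound of \eqref{eq:DB} gives
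\[
y^2\le c\,d_n^2+y\,\frac{c\,d_n^2}{m}\sum_{i=0}^{n-1}\frac1{d_i}.
\]
An inequality $y^2\le a+a'y$ with $a,a'\ge0$ implies $y\le\sqrt a+a'$. Since $\sqrt c\le c$, \eqref{eq:B2} follows.
\end{proof}

For example, take $W=U$, $c=3$, and $r=2n-1<s$. Without any DQs we obtain
\[
\max_j\|u^j-\Pi_r^Xu^j\|_X^2\le6d_n^2,\qquad
\sum_{i>r}\mu_i\le6\cT_n\le6(1+T)\sum_{i>n}\lambda_i^{DQ1}.
\]
When the widths decay exponentially, $\min_n\beta_{r,n}d_n^2$ exceeds $d_r^2$ by a factor of order $r$. Estimate \eqref{eq:B2} removes this loss.

\begin{corollary}\label{cor:same}
Suppose $a_i\le d_i\le\Lambda a_i$ for $0\le i\le r$, where the $a_i$ are positive and nonincreasing and the ratios $a_{i+1}/a_i$ are nondecreasing. Then the weights of Theorem {\rm\ref{thm:main}(B)} give
\[
d_r\le\max_j\|w^j-\Pi_r^Xw^j\|_X\le\sqrt{\mu_{r+1}}\le6c\Lambda^2d_r .
\]
\end{corollary}

\begin{proof}
Let $n$ be the least index with $a_n\le2a_r$, and let $m=r+1-n$. Then $d_n\le2\Lambda a_r\le2\Lambda d_r$. If $n\ge1$, the monotonicity of the ratios gives $a_i/a_{i+m}\ge a_{n-1}/a_r>2$ for $i\le n-1$. Grouping the indices downward from $n-1$ in blocks of length $m$, we obtain
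\[
\sum_{i=0}^{n-1}\frac1{d_i}\le\frac m{a_{n-1}}\sum_{k\ge0}2^{-k}\le\frac m{a_r}.
\]
For $n=0$ the sum is empty. In both cases \eqref{eq:B2} gives $\sqrt{\mu_{r+1}}\le2c\Lambda d_r(1+2\Lambda)\le6c\Lambda^2d_r$.
\end{proof}

\begin{remark}
The factor $\beta_{r,n}$ in front of the POD tail in \eqref{eq:B1} is sharp. Let $W$ be a finite subset of the unit sphere of $\mathbb R^{r+1}$ such that $\max_j(w^j,z)^2\ge1-\epsilon$ for every unit vector $z$. Every $r$-dimensional subspace then has squared pointwise error at least $1-\epsilon$. For any normalized weights the $r+1$ eigenvalues sum to one, so $\beta_{r,n}\sum_{i>n}\lambda_i\le1$.
\end{remark}

\begin{remark}\label{rem:compute}
Weights for (A) alone or (B) alone can be found by concave maximization and a scalar bisection. Let $b$ be $b_A$ or $b_B$, and let $\Psi(x)=\int_0^xb$. For $\rho>0$ maximize
\[
\operatorname{tr}\Psi(\Sigma_\gamma/\rho)+\frac{c-1}M\sum_j\log\gamma_j
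\]
over normalized weights. For a concave $C^1$ function $\Psi$, the map $A\mapsto\operatorname{tr}\Psi(A)$ is concave on positive definite matrices and has gradient $\Psi'(A)$ \cite{Lewis}. So there is a unique maximizer $\gamma(\rho)$. Its Lagrange condition is
\[
\frac1\rho\big(b(\Sigma_\gamma/\rho)w^j,w^j\big)_X+\frac{c-1}{M\gamma_j}=G+c-1,\qquad
G=\sum_i\frac{\lambda_i}\rho\,b\Big(\frac{\lambda_i}\rho\Big)\le s,
\]
where the multiplier is found by averaging with the weights $\gamma_j$. Hence the weights are bounded below independently of $\rho$. It follows that $\lambda_{r+1}(\gamma(\rho))$ is continuous and stays in a compact subset of $(0,\infty)$, so it equals $\rho$ for some $\rho$. There $G=D/\rho\ge1$, and thus $(b(\Sigma_\gamma/\rho)w^j,w^j)_X\le cD$. This is the envelope property with equality in \eqref{eq:single}, which is all that the proof above uses.
\end{remark}

\subsection{Bounds for All Truncation Levels}

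The weights in Theorem \ref{thm:main} depend on $r$. Every envelope has $\mu_i\ge d_{i-1}^2$, and we now determine how close one set of weights can come to this for all $i$.

\begin{theorem}\label{thm:all}
Let $\omega_\ell>0$ for $\ell\ge0$.
\begin{itemize}
\item[\rm(i)] If $\sum_\ell\omega_\ell\le1$, every finite data set has normalized weights whose POD modes belong to an envelope with $\mu_{2^\ell}\le4\omega_\ell^{-1}d_{\lfloor2^{\ell-1}\rfloor}^2$ whenever $2^\ell\le s$. In particular, one can achieve
\begin{equation}\label{eq:all}
\mu_i\le4(\log_24i)^2\,d_{\lfloor i/4\rfloor}^2\qquad(1\le i\le s).
\end{equation}
\item[\rm(ii)] Suppose there are a constant $C$ and an integer $p\ge0$ such that every finite data set in a Hilbert space has an envelope with $\mu_{2^{\ell+p}}\le C\omega_\ell^{-1}d_{2^\ell}^2$ whenever $2^{\ell+p}\le s$. Then $\sum_\ell\omega_\ell<\infty$. In particular, $(\log_24i)^2$ in \eqref{eq:all} cannot be replaced by a multiple of $\log_24i$.
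\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lem:bal} with $\delta=1/2$, $b_\ell=b_B$, and $r_\ell=2^\ell-1$ for $2^\ell\le s$. Then $\mu_{2^\ell}\le2D_\ell/\omega_\ell$. Estimate \eqref{eq:DB} holds for all weights, and with $n=\lfloor2^{\ell-1}\rfloor$ and \eqref{eq:ism} it gives $D_\ell\le2d_n^2$. For \eqref{eq:all}, take $\omega_\ell=1/((\ell+1)(\ell+2))$ and use $\mu_i\le\mu_{2^\ell}$ for $2^\ell\le i<2^{\ell+1}$.

(ii) Let $s=2^{K+1}-1$, and put $\sigma_i^2=8^{-\ell}$ for $2^\ell\le i<2^{\ell+1}$. Let $W\subset\mathbb R^s$ consist of all vectors $(\pm\sigma_1,\dots,\pm\sigma_s)$. Equal normalized weights give $\lambda_i=\sigma_i^2$, and coordinate subspaces give $d_{2^\ell}^2\le\frac43\,4^{-\ell}$. By Lemma \ref{lem:lower},
\[
1\ge\sum_{i\le s}\frac{\sigma_i^2}{\mu_i}\ge\sum_{\ell=0}^{K-p}\frac{4^{-\ell-p}}{\mu_{2^{\ell+p}}}\ge\frac3{4^{p+1}C}\sum_{\ell=0}^{K-p}\omega_\ell .
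\]
Let $K\to\infty$. The last claim is the case $p=2$, $\omega_\ell=1/(\ell+4)$.
\end{proof}

If the data set may consist of linear combinations of snapshots, as in \cite{LS}, then the DQ1 bound can be retained at every index with no shift.

\begin{corollary}\label{cor:hybrid}
Let $W=U$ or $W=U_{1/2}$, and let $\varepsilon>0$. There are $s\le N$ linearly independent combinations of the snapshots whose POD modes and POD eigenvalues $\hat\lambda_i$, for unit weights, form an envelope of $W$ and satisfy
\[
\hat\lambda_i\le\min\Big\{(1+\varepsilon)(1+T)\lambda_i^{DQ1},\ 4(1+\varepsilon^{-1})(\log_24i)^2d_{\lfloor i/4\rfloor}(W)^2\Big\}\qquad(1\le i\le s).
\]
For this data set the three bounds of Theorem \ref{thm:LS} hold for all $r$, with $C=1$ and eigenvalues $\hat\lambda_i$.
\end{corollary}

\begin{proof}
Identify an envelope in $\spn U$ with the operator $E\varphi_i=\mu_i\varphi_i$, so that the defining condition is $(E^{-1}w,w)_X\le1$. Let $E_1$ come from Lemma \ref{lem:dq} and $E_2$ from \eqref{eq:all}. Then $E=(1+\varepsilon)(E_1^{-1}+\varepsilon E_2^{-1})^{-1}$ is an envelope. Inversion reverses the order of positive definite operators, so $E\le(1+\varepsilon)E_1$ and $E\le(1+\varepsilon^{-1})E_2$. The min-max principle gives the eigenvalue bounds. Finally, for an orthonormal basis $x_1,\dots,x_s$ of $\spn U$, the data $E^{1/2}x_i$ with unit weights have $\Sigma=E$.
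\end{proof}

\section{Reduced Order Modeling}\label{sec:rom}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\nu>0$, and let $V^h\subset H^1_0(\Omega)$ be a finite element space. We use the norm $\|v\|_{H^1_0}=\|\nabla v\|_{L^2}$. For arbitrary $u^1\in V^h$ and $f^{n+1}\in L^2(\Omega)$, the snapshots $u^n\in V^h$ solve
\begin{equation}\label{eq:BE}
(\partial u^n,v)_{L^2}+\nu(\nabla u^{n+1},\nabla v)_{L^2}=(f^{n+1},v)_{L^2}\qquad\forall v\in V^h .
\end{equation}
Given a subspace $V_r^h\subset V^h$ of dimension $r\ge1$, the ROM solution $u_r^n\in V_r^h$ solves the same equation for all $v\in V_r^h$. Let $P_r$ and $R_r$ be the $L^2$ and Ritz projections onto $V_r^h$. We allow $u_r^1=P_ru^1$ or $u_r^1=R_ru^1$, which covers the choice $u_r^1=\Pi_r^Xu^1$ of \cite{LS}. Put
\[
e^n=u^n-u_r^n,\qquad\eta^n=u^n-R_ru^n .
\]

The energy argument in \cite{Koc,LS} produces the term $\partial\eta^n$. We avoid it by diagonalizing the reduced operator. Choose an $L^2$-orthonormal basis $\psi_1,\dots,\psi_r$ of $V_r^h$ and numbers $\theta_m>0$ with $\nu(\nabla\psi_m,\nabla v)_{L^2}=\theta_m(\psi_m,v)_{L^2}$ for $v\in V_r^h$. Write $e_m^n=(e^n,\psi_m)_{L^2}$ and $\eta_m^n=(\eta^n,\psi_m)_{L^2}$. Since $e^k-\eta^k=R_re^k\in V_r^h$,
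\begin{align}
\|e^k\|_{L^2}^2&=\sum_m|e_m^k|^2+\|(I-P_r)\eta^k\|_{L^2}^2,\label{eq:s0}\\
\|e^k\|_{H^1_0}^2&=\|\eta^k\|_{H^1_0}^2+\nu^{-1}\sum_m\theta_m|e_m^k-\eta_m^k|^2.\label{eq:s1}
\end{align}

\begin{lemma}\label{lem:max}
For all $k$ and $m$ we have $|e_m^k|\le\max_j|\eta_m^j|$. If $u_r^1=R_ru^1$, then also
\begin{equation}\label{eq:half}
\theta_m|e_m^k-\eta_m^k|^2\le\max_{j<l}\frac{|\eta_m^l-\eta_m^j|^2}{t_l-t_j}.
\end{equation}
\end{lemma}

\begin{proof}
Subtract the ROM from \eqref{eq:BE} and test with $\psi_m$. Since $\nu(\nabla e^{n+1},\nabla\psi_m)_{L^2}=\theta_m(R_re^{n+1},\psi_m)_{L^2}=\theta_m(e_m^{n+1}-\eta_m^{n+1})$, we get
\[
e_m^{n+1}=q\,e_m^n+(1-q)\eta_m^{n+1},\qquad q=(1+\Delta t\,\theta_m)^{-1}\in(0,1).
\]
The initial value $e_m^1$ is $0$ or $\eta_m^1$, so the first claim follows by induction.

If $u_r^1=R_ru^1$, the recursion gives $e_m^k=\sum_{j\le k}p_{kj}\eta_m^j$ with $p_{kj}\ge0$ and $\sum_jp_{kj}=1$. The numbers $\tau_k=\sum_jp_{kj}(t_k-t_j)$ satisfy $\tau_1=0$ and $\tau_{k+1}=q(\tau_k+\Delta t)$, so $\tau_k\le1/\theta_m$ by induction. By convexity, $|e_m^k-\eta_m^k|^2\le\sum_jp_{kj}|\eta_m^k-\eta_m^j|^2$. This is at most $\tau_k$ times the right-hand side of \eqref{eq:half}.
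\end{proof}

\begin{theorem}\label{thm:rom}
Let $(\varphi_i,\mu_i)$ be an envelope of $U$ with $\varphi_i\in V^h$, and let $V_r^h=\spn\{\varphi_i\}_{i\le r}$. Then
\begin{align}
\max_k\|e^k\|_{L^2}^2&\le\sum_{i>r}\mu_i\|\varphi_i-R_r\varphi_i\|_{L^2}^2,\label{eq:R1}\\
\max_k\|e^k\|_{H^1_0}^2&\le4\sum_{i>r}\mu_i\|\varphi_i-P_r\varphi_i\|_{H^1_0}^2.\label{eq:R2}
\end{align}
If it is also an envelope of $U_{1/2}$ and $u_r^1=R_ru^1$, then
\begin{equation}\label{eq:R3}
\max_k\|e^k\|_{H^1_0}^2\le\sum_{i>r}\mu_i\Big(\|\varphi_i-R_r\varphi_i\|_{H^1_0}^2+\nu^{-1}\|\varphi_i-R_r\varphi_i\|_{L^2}^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\zeta_i=\varphi_i-R_r\varphi_i$, which vanishes for $i\le r$, and let $A_m=\sum_{i>r}\mu_i(\zeta_i,\psi_m)_{L^2}^2$. Applying \eqref{eq:L} to the scalar map $x\mapsto(x-R_rx,\psi_m)_{L^2}$ gives $\max_j|\eta_m^j|^2\le A_m$. By Lemma \ref{lem:max},
\[
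\sum_m|e_m^k|^2\le\sum_mA_m=\sum_{i>r}\mu_i\|P_r\zeta_i\|_{L^2}^2 .
\]
Also $\|(I-P_r)\eta^k\|_{L^2}^2\le\sum_{i>r}\mu_i\|(I-P_r)\zeta_i\|_{L^2}^2$ by \eqref{eq:L}. Adding these bounds in \eqref{eq:s0} proves \eqref{eq:R1}.

Next, \eqref{eq:L} gives $\|\eta^k\|_{H^1_0}^2\le\sum_{i>r}\mu_i\|\zeta_i\|_{H^1_0}^2$, and Lemma \ref{lem:max} gives
\[
\nu^{-1}\sum_m\theta_m|e_m^k-\eta_m^k|^2\le4\nu^{-1}\sum_m\theta_mA_m=4\sum_{i>r}\mu_i\|P_r\zeta_i\|_{H^1_0}^2 .
\]
The functions $\zeta_i$ and $P_r\zeta_i$ are orthogonal in $H^1_0$, and their difference is $\varphi_i-P_r\varphi_i$. So \eqref{eq:s1} gives \eqref{eq:R2}.

For an envelope of $U_{1/2}$, the same scalar map bounds the right-hand side of \eqref{eq:half} by $A_m$. The last term in \eqref{eq:s1} is then at most $\nu^{-1}\sum_mA_m\le\nu^{-1}\sum_{i>r}\mu_i\|\zeta_i\|_{L^2}^2$, which proves \eqref{eq:R3}.
\end{proof}

The constants in \eqref{eq:R1} and \eqref{eq:R2} do not depend on $\nu$, $T$, or $\Omega$, and there is no separate initial error term. The solution norm of \cite{LS} is also controlled, since
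\[
\|e^N\|_{L^2}^2+\nu\Delta t\sum_{n=1}^{N-1}\|e^{n+1}\|_{H^1_0}^2\le\max_k\|e^k\|_{L^2}^2+\nu T\max_k\|e^k\|_{H^1_0}^2 .
\]
From now on $u_r^1=\Pi_r^Xu^1$ and $1\le r<s$.

\subsection{POD Space: $L^2(\Omega)$}

Here $P_r\varphi_i=0$ for $i>r$. Any envelope of $U$ in $V^h$ therefore gives \eqref{eq:R1} and
\begin{equation}\label{eq:L2H1}
\max_k\|e^k\|_{H^1_0}^2\le4\sum_{i>r}\mu_i\|\varphi_i\|_{H^1_0}^2 .
\end{equation}

\subsection{POD Space: $H^1_0(\Omega)$}

Let $\kappa_1\le\kappa_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$, and put $Z_p=\sum_{l\le p}\kappa_l^{-1}$. For $\Omega=(0,1)$ we have $Z_p<1/6$. In general Weyl's law gives $\kappa_l\ge c_\Omega l^{2/d}$, so $Z_p=O(\log(p+1))$ for $d=2$ and $Z_p=O(p^{1-2/d})$ for $d\ge3$.

\begin{theorem}\label{thm:H1}
Let $X=H^1_0(\Omega)$. For an envelope of $U$ in $V^h$,
\begin{equation}\label{eq:H1L2}
\max_k\|e^k\|_{L^2}^2\le\min\Big\{\sum_{i>r}\mu_i\|\varphi_i\|_{L^2}^2,\ Z_{r+1}\,\mu_{r+1}\Big\}.
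\end{equation}
For an envelope of $U_{1/2}$ in $V^h$,
\begin{equation}\label{eq:H1H1}
\max_k\|e^k\|_{H^1_0}^2\le\min\Big\{\sum_{i>r}\mu_i\big(1+\nu^{-1}\|\varphi_i\|_{L^2}^2\big),\ (1+\nu^{-1}Z_r)\,\mu_{r+1}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Since $R_r=\Pi_r^X$, the first entries are \eqref{eq:R1} and \eqref{eq:R3}.

Let $\xi_l$ be the $L^2$-orthonormal Dirichlet eigenfunctions, and put $\|\psi\|_{-1}^2=\sum_l(\psi,\xi_l)_{L^2}^2/\kappa_l$. For $w$ in the enveloped set, \eqref{eq:P1} gives
\begin{equation}\label{eq:dual}
(w-R_rw,\psi)_{L^2}^2\le\mu_{r+1}\|\psi\|_{-1}^2 .
\end{equation}
For $p$ functions that are orthonormal in $L^2$, the sum of the $\|\psi\|_{-1}^2$ equals $\sum_ly_l/\kappa_l$ with $0\le y_l\le1$ and $\sum_ly_l=p$. It is therefore at most $Z_p$.

Fix $k$, and let $\psi_0$ be $(I-P_r)\eta^k$ normalized in $L^2$; omit it if this function is zero. Then $\psi_0,\dots,\psi_r$ are orthonormal, and $\|(I-P_r)\eta^k\|_{L^2}=(\eta^k,\psi_0)_{L^2}$. Now \eqref{eq:s0}, Lemma \ref{lem:max}, and \eqref{eq:dual} give $\|e^k\|_{L^2}^2\le Z_{r+1}\mu_{r+1}$. For an envelope of $U_{1/2}$, \eqref{eq:s1}, \eqref{eq:half}, and \eqref{eq:dual} give $\|e^k\|_{H^1_0}^2\le\mu_{r+1}+\nu^{-1}Z_r\mu_{r+1}$.
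\end{proof}

\subsection{Optimality}

In \cite{Koc,LS}, a bound on the squared $Y$ error is called optimal-I if it is at most $C\sum_{i>r}\lambda_i\|\varphi_i\|_Y^2$. With $\mu_i$ in place of $\lambda_i$, the four cases are as follows.
\begin{itemize}
\item For $(X,Y)=(L^2,H^1_0)$ and $(H^1_0,L^2)$, the bounds \eqref{eq:L2H1} and \eqref{eq:H1L2} have this form and use no DQs.
\item For $(L^2,L^2)$, the bound \eqref{eq:R1} uses no DQs. It has this form under the hypothesis $\|\varphi_i-R_r\varphi_i\|_{L^2}\le C$, which is also made in \cite{LS}.
\item For $(H^1_0,H^1_0)$, the bound \eqref{eq:H1H1} has this form by the Poincar\'e inequality. It uses $U_{1/2}$.
\end{itemize}
For the data set of Corollary \ref{cor:hybrid}, the $\mu_i$ are the POD eigenvalues themselves.

Optimality in this sense compares a method only with its own spectrum. Balanced weights also give bounds by quantities that do not depend on the method.

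\begin{corollary}\label{cor:rom}
Let $X=H^1_0(\Omega)$, so that the widths are measured in $H^1_0$, and use the weights of Theorem {\rm\ref{thm:main}(B)}. For $0\le n\le r$,
\begin{align*}
\max_k\|e^k\|_{L^2}^2&\le c\,\beta_{r,n}Z_{r+1}\,d_n(U)^2&&\text{if }W=U,\\
\max_k\|e^k\|_{H^1_0}^2&\le c\,\beta_{r,n}(1+\nu^{-1}Z_r)\,d_n(U_{1/2})^2&&\text{if }W=U_{1/2}.
\end{align*}
Under the hypothesis of Corollary \ref{cor:same}, the product $c\beta_{r,n}d_n^2$ can be replaced by $36c^2\Lambda^4d_r^2$. With the weights of Theorem {\rm\ref{thm:main}(A)}, the two displayed bounds hold with $\cT_n$ in place of $d_n^2$ and $\kappa_1^{-1}$ in place of $Z_{r+1}$ and $Z_r$.
\end{corollary}

\begin{proof}
Insert \eqref{eq:B1}, Corollary \ref{cor:same}, or \eqref{eq:A} in Theorem \ref{thm:H1}. In the last case use $\|\varphi_i\|_{L^2}^2\le\kappa_1^{-1}$.
\end{proof}

\section{Examples}\label{sec:ex}

We now show that the improvement concerns the actual errors as well as the bounds. In both examples $\Omega=(0,1)$, $\nu=T=1$, and $X=H^1_0$. Balanced weights are those of Theorem \ref{thm:main}(B) with $W=U$ and $c=2$. We use the fact that every POD satisfies
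\begin{equation}\label{eq:cheb}
\lambda_r\|\Pi_r^Xx\|_X^2\le(\Sigma x,x)_X .
\end{equation}

\subsection{An Unforced Problem}

Let $f=0$ and $u^1(x)=\min\{x,1-x\}$, so $\|u^1\|_{H^1_0}=1$. Use linear elements on $J$ equal cells, with $J$ even, $h=1/J$, and $\Delta t=h^2$.

\begin{proposition}
For both DQ approaches and every fixed $r\ge1$, as $h\to0$,
\[
\max_j\|u^j-\Pi_r^Xu^j\|_{H^1_0}\to1,\qquad\max_k\|u_r^k\|_{L^2}\to0 .
\]
For balanced weights there are absolute constants $C,a>0$ such that, for all $h$ and $1\le r<s$,
\[
\max_j\|u^j-\Pi_r^Xu^j\|_{H^1_0}+\max_k\|e^k\|_{L^2}\le Ce^{-a\sqrt r}.
\]
\end{proposition}

\begin{proof}
For $1\le k<J$, the interpolant of $\sin k\pi x$ has squared $H^1_0$ norm $2h^{-2}\sin^2(k\pi h/2)$. Let $\chi_k$ be its normalization. The $\chi_k$ form an $H^1_0$-orthonormal basis of discrete eigenfunctions, with eigenvalues
\[
\kappa_k^h=h^{-2}g(kh)\in[4k^2,30k^2],\qquad g(y)=\frac{6(1-\cos\pi y)}{2+\cos\pi y}.
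\]
Since $(u^1,v)_{H^1_0}=2v(1/2)$, the coefficients $\alpha_k=(u^1,\chi_k)_{H^1_0}$ vanish for even $k$, and $\alpha_k^2=2h^2/\sin^2(k\pi h/2)\le2/k^2$ for odd $k$. We have
\[
u^n=\sum_k\alpha_k(1+g(kh))^{1-n}\chi_k,\qquad
\partial u^n=-\sum_k\alpha_k\kappa_k^h(1+g(kh))^{-n}\chi_k .
\]

For $1\le n,m\le r$, the midpoint rule gives
\[
h\,\Delta t\,(\partial u^n,\partial u^m)_{H^1_0}\to\int_0^1\frac{g(y)^2}{\sin^2(\pi y/2)}(1+g(y))^{-n-m}\,dy .
\]
The limit matrix is positive definite because the functions $(1+g)^{-n}$ are linearly independent. Adding data does not decrease POD eigenvalues, so $\lambda_r\to\infty$ for both DQ approaches.

On the other hand, $(\Sigma\chi_k,\chi_k)_X\le\alpha_k^2(2+(\kappa_k^h)^2)$ stays bounded for fixed $k$. By \eqref{eq:cheb}, $\|\Pi_r^X\chi_k\|_X\to0$. Since $\sum_{k>K}\alpha_k^2\le2/K$ uniformly in $h$, it follows that $\|\Pi_r^Xu^1\|_X\to0$. The first two claims now follow from $\|u^j\|_X\le1$ and $\|u_r^k\|_{L^2}\le\|u_r^1\|_{L^2}$.

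To bound the widths, fix an integer $p\ge1$ and consider the blocks $I_\ell=\{k<J:2^\ell\le k<2^{\ell+1}\}$ for $0\le\ell<p$. For $k\in I_\ell$, the number $z_k=4^{-\ell}\kappa_k^h$ lies in $[4,120]$. The function $z\mapsto(1+\Delta t\,4^\ell z)^{1-n}$ is analytic and bounded by one in the right half plane. By Cauchy's estimate, its Taylor polynomial of degree $p-1$ at $z=62$ has error at most $16(29/31)^p$ on $[4,120]$. Approximating $u^n$ from the span of the $p^2$ vectors $\sum_{k\in I_\ell}\alpha_kz_k^i\chi_k$, $0\le i,\ell<p$, gives
\[
d_{p^2}^2\le256(29/31)^{2p}+\sum_{k\ge2^p}\frac2{k^2}\le260(29/31)^{2p}.
\]
This also holds for $p=0$. Apply \eqref{eq:B1} and Corollary \ref{cor:rom} with $n=p^2$ and $p=\lfloor\sqrt{r/2}\rfloor$.
\end{proof}

\subsection{A Forced Problem}

The second example also defeats equal weights. Fix $r\ge1$, a space $V^h$, and $H^1_0$-orthonormal functions $\chi_0,\dots,\chi_{r+1}\in V^h$. Let $u^1=\chi_0$, and let $u^2,\dots,u^N$ run cyclically through $\epsilon\chi_1,\dots,\epsilon\chi_{r+1}$, where $\epsilon=N^{-1/4}$. This sequence solves \eqref{eq:BE} for a suitable forcing $f^{n+1}\in V^h$ depending on $N$.

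\begin{proposition}
As $N\to\infty$, the pointwise projection error with $r$ modes tends to $1$ for equally weighted standard POD and for both DQ approaches. For balanced weights and $N\ge r+2$, this error and $\max_k\|e^k\|_{L^2}$ are at most $2N^{-1/4}$.
\end{proposition}

\begin{proof}
Let $c_r>0$ denote constants depending only on $r$, and let $N$ be large. For the weights $1/N$ we have $(\Sigma\chi_0,\chi_0)_X=1/N$ and $\lambda_r\ge c_r\epsilon^2$. For either DQ approach, $(\Sigma\chi_0,\chi_0)_X\le N$. Each of the $r$ independent vectors $\epsilon(\chi_{i+1}-\chi_i)/\Delta t$, $1\le i\le r$, occurs among the DQs at least $N/(2r+2)$ times, so $\lambda_r\ge c_r\epsilon^2N^2$. In all three cases \eqref{eq:cheb} gives $\Pi_r^X\chi_0\to0$.

For balanced weights, note that $d_1\le\epsilon$ and $\beta_{r,1}\le2$, and apply \eqref{eq:B1} and Corollary \ref{cor:rom}.
\end{proof}

\section{Conclusions}

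Pointwise POD bounds in all norms hold exactly when the modes and a suitable spectrum describe an ellipsoid containing the snapshots. DQs provide one such ellipsoid. Balanced weights provide another from the snapshots alone, and with twice as many modes its tail is within an absolute constant of the smallest possible one. For the backward Euler heat equation, a scalar maximum principle transfers these bounds to the ROM.

Several limitations remain. The weights depend on the data, and finding them as in Remark \ref{rem:compute} costs more than one POD computation; we have not studied this cost numerically. For $Y\ne X$ our bounds have the same form as those of \cite{LS} but involve different modes, so we compare only the tails. The width in the $L^2$ ROM bound is measured in $H^1_0$, and we do not claim that the ROM attains the $L^2$ width. Finally, we have not shown that the half order DQs in \eqref{eq:H1H1} are necessary.

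\end{document}
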